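# Positive Continuous Transition Densities Come from Random Diffeomorphisms in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing independent random maps produces a Markov chain. A question going back to Kifer asks which chains arise in this way from *invertible* maps. The known general theorems give continuous or smooth maps that need not be invertible, and on the circle invertibility can be impossible. We show that this obstruction disappears on every closed connected manifold of dimension at least two. Every positive lower semicontinuous transition density is realized exactly by a random smooth diffeomorphism, which can be chosen volume-preserving when the density is doubly stochastic. A kernel with full support and no atoms is realized by a random homeomorphism if and only if it is weakly continuous. Both results extend to bounded noise around an invertible map. The proofs build on the distribution-preserving reparametrizations that Le Lan and Dinh used to study anomaly detection.

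## 1. Introduction

A noisy dynamical system can be described in two ways. One can specify the law $P(x,\cdot)$ of the next state given the current state $x$. One can also draw a whole map $f$ at random and apply it to $x$. The second description is richer, since it moves all initial conditions at once. It underlies Lyapunov exponents and invariant manifolds for random systems, a theory developed largely for random *diffeomorphisms* [1,2].

Which Markov chains admit such a description? The question goes back to Kifer [1, Section 1.1] and recurs in the study of stochastic stability [3, Appendix D]. Representations by measurable maps always exist [1]. Blumenthal and Corson [4] obtained continuous maps, and Quas [5] obtained smooth maps. Later work used transport methods to refine the regularity and gave additional conditions under which the maps are invertible [6,7]. To our knowledge, the following basic case has remained open: is a smooth positive transition density, in dimension at least two, always realized by random diffeomorphisms, or even by random homeomorphisms?

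Our starting point comes from anomaly detection. Le Lan and Dinh [8] show that a distribution says very little about individual points. A change of variables can make the distribution uniform. In dimension at least two, a local rotation whose angle depends on the radius can then exchange two points and leave the distribution unchanged. For them, this freedom is an obstacle to defining outliers. We use it to prescribe the law of the image of every point at once.

For closed connected manifolds of dimension at least two, our contributions are the following:

- In Section 4.2, we represent every positive lower semicontinuous transition density by a random $C^\infty$ diffeomorphism. For doubly stochastic densities the diffeomorphism preserves the reference measure, which gives a smooth Birkhoff–von Neumann theorem. The result also covers bounded noise around a diffeomorphism.
- In Section 4.3, we show that a smooth positive density has a representation supported on a compact set of diffeomorphisms.
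- In Section 4.4, we drop densities altogether. For kernels without atoms, the hypotheses of Blumenthal and Corson already yield random *homeomorphisms*.

## 2. Random Map Representations

This section states the problem and recalls the two existing approaches.

### 2.1. Invertible Representations: Problem Statement

Throughout, $M$ is a compact connected smooth Riemannian manifold without boundary, with distance $d$ and dimension $D$. We assume $D\ge2$ except in the example of Section 3.1. We fix a probability measure $m$ with a smooth positive density, and all densities are taken with respect to $m$. We write $B(x,r)$ for the open ball, $|f|=\max_x d(x,f(x))$ for the displacement of a map, and $\mathrm{Diff}_0$ for the $C^\infty$ diffeomorphisms isotopic to the identity. Diffeomorphisms carry the $C^\infty$ topology and homeomorphisms the uniform topology.

**Definition 1.** A random map $f$ *represents* a Markov kernel $P$ if
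$$\Pr[f(x)\in A]=P(x,A)\qquad\text{for every }x\in M\text{ and every Borel set }A.$$

A kernel is *Feller* if $x\mapsto P(x,\cdot)$ is weakly continuous. By dominated convergence, every kernel represented by continuous maps is Feller.

A *transition density* is a Borel function $p:M\times M\to[0,\infty]$ with $\int p(x,y)\,m(dy)=1$ for every $x$. It is *doubly stochastic* if also $\int p(x,y)\,m(dx)=1$ for every $y$. We write $(p\star q)(x,y)=\int p(x,z)q(z,y)\,m(dz)$.

Noise of size $\varepsilon$ around a map $T$ lives on the tube
$$\Omega_\varepsilon(T)=\{(x,y):d(T(x),y)<\varepsilon\},\qquad \Omega_\varepsilon=\Omega_\varepsilon(\mathrm{id}).$$
When $\varepsilon$ exceeds the diameter of $M$, the tube is all of $M\times M$.

### 2.2. Continuous Selection Method

Blumenthal and Corson [4] represent every Feller kernel with full support, on a compact, connected and locally connected metric space, by a random continuous map. Their result allows atoms, and so cannot in general give injective maps (see Section 5).

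### 2.3. Transport Method

For a smooth positive density, one can choose maps $\Theta_x$, smooth in $x$, that send a fixed noise variable $U$ to the law $p(x,\cdot)$. Then $f(x)=\Theta_x(U)$ is a smooth representation [5–7]. Each $\Theta_x$ may be invertible as a function of the noise, but this says nothing about invertibility in $x$. That requires additional control of how $\Theta_x$ varies with $x$, as when the kernel is a slowly varying perturbation of a given diffeomorphism.

## 3. The Role of Dimension

### 3.1. An Analogy with Permutation Matrices

On a finite set, the kernels represented by random bijections are exactly the doubly stochastic matrices. This is the Birkhoff–von Neumann theorem. Sudakov [9] proved a measurable counterpart: a doubly stochastic density is a mixture of measure-preserving isomorphisms, defined up to null sets.

Continuity adds an obstruction in dimension one, as Quas [5] observed. Here is a short example. On $\mathbb R/\mathbb Z$, the density
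$$p(x,y)=1+\tfrac12\cos 2\pi(y-5x)$$
is smooth, positive and doubly stochastic. For every homeomorphism $f$, the function $\cos 2\pi f(x)$ has total variation $4$. An average of such functions therefore has variation at most $4$. A representation of $p$ would give $\mathbb E\cos2\pi f(x)=\frac14\cos 10\pi x$, whose variation is $5$.

On the circle, points cannot pass one another. In higher dimensions they can, and this is why the exchange of two points in [8, Proposition 2] requires $D\ge2$.

### 3.2. An Exhaustion Principle

Moving points around will only give approximations to a kernel. We turn them into exact identities by the following iteration, familiar from the proof of the open mapping theorem.

**Principle.** *Let $\mathcal C$ and $\mathcal R$ be classes of Markov kernels, and fix $\lambda\in(0,1)$. Suppose that every $P\in\mathcal C$ can be written as $\lambda Q+(1-\lambda)P'$ with $Q\in\mathcal R$ and $P'\in\mathcal C$. Then every $P\in\mathcal C$ is a countable convex combination of members of $\mathcal R$.*

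Indeed, $n$ iterations give $P=\sum_{j<n}\lambda(1-\lambda)^jQ_j+(1-\lambda)^nP_n$, and the last term has mass $(1-\lambda)^n$ at every $x$.

A countable convex combination of representable kernels is representable: first draw the index, then draw the map. It is therefore enough to represent a fixed fraction of the kernel, provided that the remainder stays in the same class.

## 4. Leveraging Distribution-Preserving Reparametrizations

### 4.1. Smoothing, Shuffling and Uniformization

We first turn the norm-dependent rotations of [8] into a source of noise that preserves $m$ and has a smooth kernel.

**Lemma 1.** *There is a smooth family $(g_\theta)_{\theta\in\mathbb R^N}$ of $m$-preserving diffeomorphisms, with $g_0=\mathrm{id}$, that has the following property. Let $\theta$ have a smooth density which is positive at $0$ and supported in a sufficiently small closed ball around $0$. Then $g_\theta$ represents a smooth doubly stochastic density $s$ with $s(x,x)>0$ for all $x$.*

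**Proof.** Every point has a chart in which $m$ is Lebesgue measure. To obtain one, replace the last coordinate of any chart by the integral of the density along that coordinate, as in [8, Proposition 1]. In such a chart, consider
$$X(u)=\chi(\|u-c\|^2)\,A(u-c),$$
where $A$ is skew-symmetric and $\chi$ is a smooth cutoff. This field is divergence-free, and its flow is a norm-dependent rotation about $c$. Since $D\ge2$, any vector $v$ at any point $u$ is the value of such a field: take $u-c$ small, nonzero and orthogonal to $v$.

By compactness, finitely many such fields $X_1,\dots,X_N$ span every tangent space. Let $g_\theta$ be the composition of their flows for times $\theta_1,\dots,\theta_N$. The map $(x,\theta)\mapsto(x,g_\theta(x))$ is a submersion near $M\times\{0\}$. Integration along its fibers shows that $g_\theta(x)$ has a density $s(x,\cdot)$ which is jointly smooth and positive on the diagonal. Invariance of $m$ gives $\int s(x,y)\,m(dx)=1$ for almost every $y$, and hence for every $y$ by continuity. ∎

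We call $g_\theta$ a *$\delta$-noise* if $|g_\theta|<\delta$ on the support of $\theta$. Such a noise exists for every $\delta>0$, and its density vanishes where $d(x,y)\ge\delta$.

Next we move many small balls at once, with a displacement bound that does not depend on their number. The argument for points is classical; compare Nitecki and Shub [10].

**Lemma 2.** *Let $\rho$ be smaller than the injectivity radius. Let $B_1,\dots,B_n$ be disjoint closed balls with centers $c_i$ and radii less than $\rho$, and let each $U_i$ be an open set meeting $B(c_i,r)$. Then there is $G\in\mathrm{Diff}_0$ with $|G|<r+\rho$ and $G(B_i)\subset U_i$ for all $i$.*

**Proof.** Choose distinct points $y_i\in U_i\cap B(c_i,r)$, and smooth paths $\gamma_i:[0,1]\to M$ from $c_i$ to $y_i$ with speed less than $r$. The diagonals $\{x_i=x_j\}$ in $M^n$ have codimension $D\ge2$. After a $C^1$-small perturbation fixing the endpoints, we therefore have $\gamma_i(t)\ne\gamma_j(t)$ for all $t$ and all $i\neq j$.

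The graphs of the paths are now disjoint in $[0,1]\times M$. Using cutoffs, extend their velocities to a smooth time-dependent vector field of norm less than $r$. Its time-one map $H$ satisfies $H(c_i)=y_i$ and $|H|<r$.

Enlarge the $B_i$ slightly, keeping them disjoint and of radius less than $\rho$. A radial diffeomorphism supported in the $i$-th enlarged ball shrinks $B_i$ into the neighborhood $H^{-1}(U_i)$ of $c_i$, and moves points by less than $\rho$. Apply these contractions and then $H$. ∎

The map $G$ distorts volume severely. The next lemma restores the reference measure while hardly moving any point. Similar statements are used to smooth volume-preserving homeomorphisms [11].

We use Moser's theorem [12] in the following form. If two smooth positive probability measures agree outside a compact subset of an open coordinate ball, then some isotopy supported in that ball carries one to the other.

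**Lemma 3.** *Let smooth positive probability measures $\mu_n$ converge weakly to $m$. For all large $n$ there are $\psi_n\in\mathrm{Diff}_0$ with $(\psi_n)_*\mu_n=m$ and $|\psi_n|\to0$.*

**Proof.** Fix a small $\rho>0$ and a maximal $\rho$-separated set $\{z_i\}$, and put $V_i=B(z_i,2\rho)$. By volume comparison, these balls can be divided into $J$ classes of pairwise disjoint balls, where $J$ depends only on $M$. Number them class by class. Take a smooth partition of unity $(\chi_i)$, with each $\chi_i$ nonzero and compactly supported in $V_i$. For a real vector $a$, set
$$\chi_i^a=\frac{e^{a_i}\chi_i}{\sum_je^{a_j}\chi_j}.$$

The derivative at $0$ of $a\mapsto(\int\chi_i^a\,dm)_i$ is
$$b\longmapsto\Big(\sum_j(b_i-b_j)\int\chi_i\chi_j\,dm\Big)_i .$$
This is the Laplacian of a weighted graph, which is connected because $M$ is connected. Its image is thus the hyperplane of vectors with sum zero. By the submersion theorem and weak convergence, for each large $n$ there is $a$ with $\int\chi_i^a\,dm=\int\chi_i\,d\mu_n$ for all $i$.

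The measures
$$\nu_j=\sum_{i\le j}\chi_i^a\,m+\sum_{i>j}\chi_i\,\mu_n$$
are smooth positive probability measures leading from $\mu_n$ to $m$. Moser's theorem carries $\nu_{j-1}$ to $\nu_j$ by a diffeomorphism supported in $V_j$. The composition of these maps moves each point at most once per class, so its displacement is at most $4J\rho$. Let $\rho$ tend to zero slowly with $n$. ∎

Together, the last two lemmas approximate a kernel by graphs. Weak approximation by volume-preserving diffeomorphisms is known [13]. We include a proof because we also need the displacement bound.

**Lemma 4.** *Let $p$ be a continuous transition density that vanishes where $d(x,y)\ge r$, and let $r'>r$. There are $F_n\in\mathrm{Diff}_0$ with $|F_n|<r'$ such that $(\mathrm{id},F_n)_*m$ converges weakly to $p\,(m\otimes m)$. If $p$ is doubly stochastic, the $F_n$ can be chosen to preserve $m$.*

**Proof.** By Vitali's covering theorem, choose finitely many disjoint closed balls $B_i$, with centers $c_i$ and radii less than $1/n$, that cover all but $1/n$ of the mass. Draw independent points $Y_i$ with densities $p(c_i,\cdot)$.

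For continuous $\varphi$, the mean of $\sum_im(B_i)\varphi(c_i,Y_i)$ tends to $\iint\varphi p\,dm\,dm$. Its variance is at most $\|\varphi\|_\infty^2\max_im(B_i)=O(n^{-D})$, which is summable in $n$. Hence, almost surely, these sums converge to $\iint\varphi p\,dm\,dm$ for a countable dense set of functions $\varphi$, and so for all $\varphi$. Fix such an outcome in which every $d(c_i,Y_i)$ is less than $r$.

Lemma 2 with $U_i=B(Y_i,1/n)$ gives maps $G_n$ with $|G_n|<r+1/n$ and the required weak limit. In the general case, take $F_n=G_n$ for large $n$. In the doubly stochastic case, $(G_n)_*m\to m$, and we take $F_n=\psi_n\circ G_n$ with $\psi_n$ from Lemma 3. Since $|\psi_n|\to0$, the weak limit is unchanged and $|F_n|<r'$ for large $n$. ∎

### 4.2. Arbitrary Transition Densities

A single graph is singular, so it cannot be subtracted from a density. Placing a small noise on both sides of the map upgrades weak approximation to uniform approximation, and the exhaustion principle then applies.

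**Proposition 1.** *Let $T$ be a $C^\infty$ diffeomorphism of $M$ and let $\varepsilon>0$. Let $p$ be a lower semicontinuous transition density with $\{p>0\}=\Omega_\varepsilon(T)$.*

1. *The density $p$ is represented by a random $C^\infty$ diffeomorphism that is isotopic to $T$ and whose graph lies in $\Omega_\varepsilon(T)$.*
2. *If $p$ is doubly stochastic and $T$ preserves $m$, the random diffeomorphism can also be chosen to preserve $m$.*

*In particular, taking $T=\mathrm{id}$ and $\varepsilon$ large, the result applies to every everywhere positive lower semicontinuous transition density.*

**Proof.** If $f$ represents $p(T^{-1}x,y)$, then $f\circ T$ represents $p$. We may therefore assume $T=\mathrm{id}$. We treat both parts together. Since $p$ is lower semicontinuous, it has a positive lower bound on each compact subset of $\Omega_\varepsilon$.

*Step 1: there is a continuous transition density $p'\le\frac54p$ with compact support in $\Omega_\varepsilon$, which is doubly stochastic in part 2.*

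Write $p$ as the increasing limit of nonnegative continuous functions $p_n$ with compact support in $\Omega_\varepsilon$. By Dini's theorem,
$$a_n(x)=1-\int p_n(x,y)\,m(dy)$$
tends to zero uniformly. In part 1, take $p'=p_n/(1-a_n)$ for large $n$.

In part 2, the column deficit $b_n(y)=1-\int p_n(x,y)\,m(dx)$ also tends to zero uniformly, and it has the same mean as $a_n$. Let $s_0$ be the density of an $(\varepsilon/2)$-noise, and choose $\tau\in(0,1)$ with $2\tau s_0\le p/4$. Define operators on $C(M)$ by
$$Sv(x)=\int s_0(x,y)v(y)\,m(dy),\qquad S^*u(y)=\int s_0(x,y)u(x)\,m(dx).$$

The operator $S^*S$ is compact and preserves means. Its kernel is stochastic and positive near the diagonal. The set on which a fixed function attains its maximum is therefore open and closed, so fixed functions are constant. By the Fredholm alternative, $I-S^*S$ has a bounded inverse on continuous functions of mean zero. Set
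$$v_n=(I-S^*S)^{-1}(b_n-S^*a_n),\qquad u_n=a_n-Sv_n .$$
These functions tend to zero uniformly, and they satisfy $u_n+Sv_n=a_n$ and $S^*u_n+v_n=b_n$. Hence
$$p'(x,y)=(1-\tau)p_n(x,y)+s_0(x,y)\big[\tau+(1-\tau)(u_n(x)+v_n(y))\big]$$
has all row and column integrals equal to one. For large $n$ the bracket lies in $[0,2\tau]$, so $0\le p'\le\frac54p$.

*Step 2: a random diffeomorphism of the required kind represents a continuous density $q\le\frac32p$.*

Choose $r<r'<r''<\varepsilon$ such that $p'$ vanishes where $d\ge r$. Choose $c>0$ with $p\ge c$ on $\{d\le r''\}$. Since $p'$ is uniformly continuous, there is a $\delta$-noise with density $s$ such that
$$r'+2\delta<r''\qquad\text{and}\qquad\|s\star p'\star s-p'\|_\infty<c/8 .$$

Apply Lemma 4 to $p'$. With independent noise parameters $\theta$ and $\theta'$, put
$$f_n=g_{\theta'}\circ F_n\circ g_\theta .$$
Then $f_n\in\mathrm{Diff}_0$ and $|f_n|<r''$. In part 2, $f_n$ preserves $m$. It represents the smooth density
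$$q_n(x,y)=\int s(x,z)\,s(F_n(z),y)\,m(dz),\tag{1}$$
which is doubly stochastic in part 2.

As $(x,y)$ varies, the functions $(z,z')\mapsto s(x,z)s(z',y)$ form a compact subset of $C(M\times M)$. Weak convergence is uniform on such sets, so $q_n\to s\star p'\star s$ uniformly. For large $n$, the density $q=q_n$ thus satisfies $q\le p'+c/4\le\frac32p$ on $\{d\le r''\}$. It vanishes elsewhere.

*Step 3: exhaustion.*

Write $p=\frac12q+\frac12(2p-q)$. The function $2p-q$ is a lower semicontinuous transition density lying between $p/2$ and $2p$, and it is doubly stochastic in part 2. It therefore satisfies the same hypotheses as $p$. The exhaustion principle with $\lambda=\frac12$ completes the proof. ∎

### 4.3. Uniformly Bounded Derivatives

The countable mixture above gives no control of derivatives, while the ergodic theory of random diffeomorphisms requires moment conditions on them [2]. For smooth densities, one round of approximation is enough. The small error that remains can be absorbed by the transport method of Section 2.3.

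**Proposition 2.** *Every smooth, everywhere positive transition density $p$ is represented by a random diffeomorphism taking values in a compact subset of $\mathrm{Diff}_0$. In particular, for every $k$, the $C^k$ norms of $f$ and $f^{-1}$ are bounded by a deterministic constant.*

**Proof.** Call a density *good* if it has such a representation. Finite convex combinations of good densities are good.

We first find an open set of good densities. The density of a noise is positive near the diagonal, and $M$ is compact and connected. So the composition $g$ of sufficiently many independent noises represents a smooth positive density $q_0$. It takes values in a compact set $\mathcal G\subset\mathrm{Diff}_0$.

Let $p_1$ be a smooth positive transition density. For each $x$, let $h_x$ be the mean-zero solution of
$$\operatorname{div}_m\nabla h_x=q_0(x,\cdot)-p_1(x,\cdot).$$
Let $\Theta_x$ be the time-one map of the time-dependent field
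$$\frac{\nabla h_x}{(1-t)\,q_0(x,\cdot)+t\,p_1(x,\cdot)}.$$
By the continuity equation, $\Theta_x$ sends $q_0(x,\cdot)$ to $p_1(x,\cdot)$. Thus $f(x)=\Theta_x(g(x))$ represents $p_1$.

By elliptic regularity and smooth dependence of flows on parameters, $(x,y)\mapsto\Theta_x(y)$ is smooth. It converges in $C^\infty$ to $(x,y)\mapsto y$ as $p_1\to q_0$ in $C^\infty$. Hence $f\to g$ in $C^\infty$, uniformly over $g\in\mathcal G$. The set $\mathrm{Diff}_0$ is open in $C^\infty(M,M)$, and $f$ depends continuously on $g$. Every transition density in some $C^\infty$ neighborhood $\mathcal U$ of $q_0$ is therefore good.

Next, good smooth densities are $C^\infty$-dense among smooth transition densities $\tilde p$. Indeed, invariance of $m$ gives
$$(s\star\tilde p\star s)(x,y)=\mathbb E\,\tilde p\big(g_\theta(x),g_{\theta'}^{-1}(y)\big),$$
which tends to $\tilde p$ in $C^\infty$ as the support of the noise parameters shrinks to $0$. For fixed $s$, the densities (1) built from $\tilde p$ are good. They converge to $s\star\tilde p\star s$ in $C^\infty$, because all derivatives fall on $s$.

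Finally, choose $\tau\in(0,1)$ with $\tau q_0<p$, and let $\tilde p=(p-\tau q_0)/(1-\tau)$. Take a good smooth $q$ so close to $\tilde p$ that
$$p_1=q_0+\frac{1-\tau}{\tau}(\tilde p-q)$$
is positive and belongs to $\mathcal U$. Then $p=\tau p_1+(1-\tau)q$ is good. ∎

### 4.4. Kernels Without Densities

A singular kernel dominates no density, so the proof of Proposition 1 does not apply to it. Nevertheless, if we ask only for homeomorphisms, the absence of atoms is enough.

**Definition 2.** A kernel $P$ *fills* an open set $\Omega\subset M\times M$ if it is Feller and, for every $x$, the measure $P(x,\cdot)$ has no atoms, is concentrated on the section $\{y:(x,y)\in\Omega\}$, and charges every nonempty open subset of that section.

**Proposition 3.** *Let $T$ be a homeomorphism of $M$ and let $\varepsilon>0$. Every kernel that fills $\Omega_\varepsilon(T)$ is represented by a random homeomorphism whose graph lies in $\Omega_\varepsilon(T)$. In particular, a kernel whose transition laws have full support and no atoms is represented by a random homeomorphism if and only if it is Feller.*

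**Proof.** Appendix A contains the full argument. We split the kernel into a mixture of kernels that fill thin bands around graphs. Proposition 1 produces bands that are thin in the $y$ direction, which will make the limit a continuous map. A random shuffle from Lemma 2 produces bands that are thin in the $x$ direction, which will make it injective. Repeating both steps gives a random nested sequence of bands that shrinks to the graph of a homeomorphism. ∎

### 4.5. Consequences for Random Dynamics

*Bounded noise.* A standard perturbation of a diffeomorphism $T$ jumps from $x$ to a uniformly chosen point of $B(T(x),\varepsilon)$. Metric spheres have measure zero, so the volume of this ball is continuous in $x$, and the transition density is lower semicontinuous. By Proposition 1, this chain is generated by independent random diffeomorphisms that are uniformly $\varepsilon$-close to $T$. No assumption on curvature or on the tangent bundle is needed.

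*Preserving the stationary law.* A chain with a smooth positive density has a smooth positive stationary law. Taking this law as $m$ makes the density doubly stochastic. The chain is therefore generated by diffeomorphisms that *each* preserve the stationary law. This is a many-point, probabilistic counterpart of the exchange of an inlier and an outlier in [8].

## 5. Discussion and Limitations

The dimension assumption is necessary by Section 3.1. The other hypotheses cannot simply be removed either.

*Atoms.* The kernel $P(x,\cdot)=\frac12\delta_{y_0}+\frac12m$ is Feller and has full support. For an injective representation, the events $\{f(x)=y_0\}$ would be disjoint for distinct $x$, and each would have probability $\frac12$. This is impossible.

*Support.* If all transition laws live in one proper closed subset of $M$, then every continuous representation almost surely maps $M$ into that subset. So some support condition is needed. We do not characterize all admissible supports.

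*Semicontinuity.* Suppose that $P(x,\cdot)=\pi$ for every $x$, and that $C^1$ diffeomorphisms represent $P$. Then $\pi=\mathbb E[f_*m]$ is an average of measures with positive continuous densities. By Fatou's lemma, $\pi$ has an everywhere positive lower semicontinuous density. For these kernels, the hypothesis of Proposition 1 is thus necessary as well as sufficient. For example, let $E$ be closed, nowhere dense and of positive measure. The density proportional to $1+\mathbf 1_E$ is represented by homeomorphisms, but not by $C^1$ diffeomorphisms.

*Derivatives.* If $\mathbb E\,\mathrm{Lip}(f)<\infty$, then $x\mapsto\int\varphi\,dP(x,\cdot)$ is Lipschitz for every Lipschitz $\varphi$. This fails for general continuous densities, so Proposition 1 cannot include such a bound.

Our maps are close to $T$ in the uniform sense only, whereas many results on stochastic stability require $C^1$ closeness. We also leave open whether the compactness in Proposition 2 can be combined with preservation of $m$. Noncompact manifolds and manifolds with boundary are not treated.

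## 6. Broader Impact

Models of the form $Y=f(X)$, with a random mechanism $f$ independent of $X$, also appear in causal inference and generative modeling. In dimension one, requiring $f$ to be continuous and invertible restricts the conditional law of $Y$. In higher dimensions, for the kernels studied here, it imposes no restriction at all. A perfect fit to such a conditional law is therefore no evidence that the underlying mechanism is invertible.

## Appendix A. Proof of Proposition 3

A *band* is a set $\{(x,y):d(a(x),b(y))<\delta\}$, where $a$ and $b$ are homeomorphisms and $\delta>0$. It has *type V* if $b=\mathrm{id}$, and *type H* if $a=\mathrm{id}$. We call $\delta$ its width. We alternate between the two types, in the spirit of the back-and-forth construction of Oxtoby and Ulam [14].

**Lemma A1.** *There is a constant $C\ge1$, depending only on $M$, with the following property. Let $Q$ fill $\Omega_\varepsilon$, let $\delta_0>0$, and choose one of the two types. Then there are finitely many continuous functions $w_i\ge0$ on $M\times M$, and convex weights $\alpha_i$, such that:*

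1. *each $\{w_i>0\}$ is a band of the chosen type and of width at most $\delta_0$, whose closure lies in $\Omega_\varepsilon$;*
2. *$\int w_i(x,y)\,Q(x,dy)=1$ for every $x$;*
3. *$\sum_i\alpha_iw_i\le C$.*

**Proof.** It suffices to construct a bounded random element $w$ of $C(M\times M)$ that satisfies properties 1 and 2 and has $\mathbb Ew\le C-1$. Indeed, its mean lies in the closed convex hull of its values, so some finite convex combination of values is at most $C$.

We record two consequences of the Feller property. First,
$$\sup_{x,z}Q(x,\overline B(z,\rho))\to0\qquad\text{as }\rho\to0.\tag{A1}$$
Otherwise, compactness and the portmanteau theorem would produce an atom of some $Q(x,\cdot)$.

Second, the functions $x\mapsto Q(x,B(x,r))$ are lower semicontinuous and increase to $1$ as $r\uparrow\varepsilon$. By compactness, there is $r<\varepsilon$ with
$$Q(x,B(x,r))>\tfrac12\qquad\text{for every }x.\tag{A2}$$

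Choose $\delta\le\delta_0$, smaller than the injectivity radius, with $r+4\delta<\varepsilon$. Let $\kappa:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,3\delta/4]$, and positive exactly on $[0,\delta)$.

**Type V.** Set
$$k(y,z)=\frac{\kappa(d(y,z))}{\int\kappa(d(y,z'))\,m(dz')},\qquad q(x,z)=\int k(y,z)\,Q(x,dy).$$
Then $q$ is a continuous transition density and is positive on $\Omega_\varepsilon$. By (A2), $q(x,\cdot)$ gives mass more than $\frac12$ to $B(x,r+\delta)$.

Multiply $q$ by a continuous function of $d(x,z)$ that takes values in $[0,1]$, equals $1$ on $[0,r+\delta]$, and is positive exactly on $[0,r+2\delta)$. Normalizing in $z$ gives a continuous transition density $p\le2q$ with $\{p>0\}=\Omega_{r+2\delta}$. By Proposition 1, it is represented by a random diffeomorphism $h$ with $|h|<r+2\delta$. Put
$$w(x,y)=\frac{k(y,h(x))}{q(x,h(x))}.$$
This is uniformly bounded, because $q$ has a positive minimum on $\{d\le r+2\delta\}$. Its positivity set is $\{d(h(x),y)<\delta\}$, and properties 1 and 2 hold. Moreover,
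$$\mathbb Ew(x,y)=\int_{\{p(x,\cdot)>0\}}k(y,z)\,\frac{p(x,z)}{q(x,z)}\,m(dz)\le2.$$

**Type H.** We construct a random diffeomorphism $h$ with $|h|<r+3\delta$ and put
$$w(x,y)=\frac{\kappa(d(x,h(y)))}{W(x)},\qquad W(x)=\int\kappa(d(x,h(y)))\,Q(x,dy).\tag{A3}$$
The main task is to control the denominator. A few balls with fixed destinations will give a deterministic lower bound. Many smaller balls with random destinations will give a much better bound with high probability.

*Destinations.* Let $Z$ be a maximal $(\delta/2)$-separated set. For each $x$, choose $z(x)\in Z$ with $d(x,z(x))<\delta/2$. Put
$$Z(c)=Z\cap B(c,r+2\delta),\qquad L=\max_c\#Z(c).$$
Balls of radius $t$ have Riemannian volume comparable to $\min(t,1)^D$. Hence there is a constant $A$, depending only on $M$, such that $\#Z(c)\ge L/A$ for every $c$, and every ball of radius $2\delta$ contains at most $A$ points of $Z$.

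Fix a $(\delta/8)$-noise $g_\theta$ with density $s$. Below, $\theta$ ranges over its compact support.

*Fixed balls.* For $z\in Z$, let $H_z=\overline B(z,\rho)$, and let $H=\bigcup_zH_z$. By (A1) and equicontinuity of the maps $g_\theta^{-1}$, we can choose $\rho<\delta/8$ so that
$$\|s\|_\infty\,m(H)\le\frac1L,\qquad Q(x,g_\theta^{-1}H)\le\frac18\quad\text{for all }x,\theta.$$
The function $(x,\theta)\mapsto Q(x,g_\theta^{-1}B(z,\rho))$ is lower semicontinuous. It is positive when $d(x,z)\le\delta/2$, because $Q$ fills $\Omega_\varepsilon$. By compactness, there is $c_0>0$ with
$$Q(x,g_\theta^{-1}H_{z(x)})\ge c_0\qquad\text{for all }x,\theta.\tag{A4}$$

*Random balls.* Now take $\eta>0$, to be chosen in terms of $L$ and $c_0$. By Vitali's theorem and (A1), there are finitely many disjoint closed balls $B_i\subset M\setminus H$, with centers $c_i$ and radii less than $\delta/8$, such that
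$$Q(x,g_\theta^{-1}B_i)\le\eta\quad\text{for all }x,\theta,i,\qquad\|s\|_\infty\,m(E)\le\eta,$$
where $E=M\setminus(H\cup\bigcup_iB_i)$.

Draw $Y_i$ uniformly from $Z(c_i)$, independently of each other and of $\theta$. For each of the finitely many outcomes, Lemma 2 gives a diffeomorphism $G$ with
$$G(B_i)\subset B(Y_i,\delta/4),\qquad G(H_z)\subset B(z,\delta/4),\qquad|G|<r+2\delta+\delta/8.$$
Set $h=G\circ g_\theta$, so that $|h|<r+3\delta$. By (A4), $W\ge c_0$ for every outcome. The function $W$ is continuous because $Q$ is Feller. Thus (A3) defines a bounded random continuous function with properties 1 and 2.

*The numerator.* Fix $x$ and $y$, and suppose that $d(x,h(y))<\delta$. Then either $g_\theta(y)\in H\cup E$, or $g_\theta(y)$ lies in a ball $B_i$ with $Y_i\in B(x,2\delta)$. Therefore
$$\mathbb E\,\kappa(d(x,h(y)))\le\frac1L+\eta+\frac{A^2}L.\tag{A5}$$

*The denominator.* Put $\beta_i=Q(x,B(x,r)\cap g_\theta^{-1}B_i)$. By Fubini's theorem, $\mathbb E\,Q(x,g_\theta^{-1}E)\le\eta$. By Markov's inequality, $Q(x,g_\theta^{-1}E)\le\frac18$ outside an event of probability at most $8\eta$. For such $\theta$, (A2) gives
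$$\sum_i\beta_i\ge\frac12-\frac18-\frac18=\frac14.$$

If $\beta_i>0$, then $d(x,c_i)<r+\delta/4$, and so $z(x)\in Z(c_i)$. If $Y_i=z(x)$, then $G(B_i)\subset B(x,3\delta/4)$. Hence
$$W(x)\ge\sum_i\beta_i\,\mathbf 1\{Y_i=z(x)\}.$$
Conditionally on such a $\theta$, the right side has mean at least $1/(4L)$ and variance at most $\sum_i\beta_i^2\le\eta$. Chebyshev's inequality gives
$$\Pr\Big[W(x)<\frac1{8L}\Big]\le(8+64L^2)\,\eta.\tag{A6}$$

Combining (A5), (A6) and $W\ge c_0$, we obtain
$$\mathbb Ew(x,y)\le8(1+A^2)+8L\eta+\frac{(8+64L^2)\,\eta}{c_0}.$$
The constants $L$ and $c_0$ were fixed before $\eta$. For small $\eta$, the right side is therefore at most $8A^2+9$. The constant $C=8A^2+10$ works for both types. ∎

**Lemma A2.** *Let $K$ fill a band $\Omega$, and let $\zeta>0$. Then $K$ is a countable convex combination of kernels $K_i$ that fill bands $\Omega_i$, where $\overline{\Omega_i}\subset\Omega$ and all sections of $\overline{\Omega_i}$, in both directions, have diameter at most $\zeta$.*

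**Proof.** Write $\Omega=\{d(a(x),b(y))<\varepsilon\}$. In the coordinates $(a(x),b(y))$, the kernel $K$ becomes a kernel $Q$ that fills $\Omega_\varepsilon$. Choose $\delta_0$ so that $a^{-1}$ and $b^{-1}$ send sets of diameter at most $2\delta_0$ to sets of diameter at most $\zeta$.

Apply Lemma A1 with type V. Put $\bar w=\sum_i\alpha_iw_i$ and $\lambda=1/(2C)$. Then
$$Q=\lambda\sum_i\alpha_i\,(w_iQ)+(1-\lambda)Q',\qquad Q'=\frac{1-\lambda\bar w}{1-\lambda}\,Q.$$
Multiplication by a continuous weight preserves the Feller property and creates no atoms. So each $w_iQ$ fills the band $\{w_i>0\}$. Since $1-\lambda\bar w\ge\frac12$, the kernel $Q'$ again fills $\Omega_\varepsilon$.

The constant $\lambda$ does not depend on $Q$. By the exhaustion principle, $Q$ is a countable convex combination of kernels that fill type V bands of width at most $\delta_0$, with closures in $\Omega_\varepsilon$. In the original coordinates, the sections of these closures at fixed $x$ have diameter at most $\zeta$.

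Now apply the same argument to each resulting kernel, with its own band and with type H. This makes the sections at fixed $y$ small. The sections at fixed $x$ stay small because the bands are nested. ∎

**Proof of Proposition 3.** The tube $\Omega_\varepsilon(T)$ is a band. Starting from $P$, apply Lemma A2 repeatedly, with $\zeta=1/n$ at level $n$. This produces a countably branching tree of kernels. Choose a random branch according to the convex weights. Let $K^{(n)}$ be its kernel and $\Omega^{(n)}$ its band at level $n$. Then $P=\mathbb E K^{(n)}$ for every $n$.

Let $\Gamma=\bigcap_n\overline{\Omega^{(n)}}$. Every section of a band is nonempty. Each section of $\Gamma$, in either direction, is thus a nested intersection of nonempty compact sets whose diameters tend to zero, and so it is a single point. Hence $\Gamma$ is the graph of a bijection $f$. Since $\Gamma$ is compact, $f$ is a homeomorphism, and its graph lies in $\Omega_\varepsilon(T)$.

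Two branches that agree up to level $n$ give maps within uniform distance $1/n$. So $f$ is a continuous, and hence measurable, function of the branch.

Finally, $K^{(n)}(x,\cdot)$ is concentrated within distance $1/n$ of $f(x)$. For every $x$ and every continuous $\varphi$, dominated convergence gives
$$\int\varphi\,dP(x,\cdot)=\mathbb E\int\varphi\,dK^{(n)}(x,\cdot)\longrightarrow\mathbb E\,\varphi(f(x)).$$
Thus $f$ represents $P$. The necessity of the Feller property was noted in Section 2.1. ∎

## References

1. Kifer, Y. *Ergodic Theory of Random Transformations*. Birkhäuser, 1986.
2. Liu, P.-D.; Qian, M. *Smooth Ergodic Theory of Random Dynamical Systems*. Lecture Notes in Mathematics 1606, Springer, 1995.
3. Bonatti, C.; Díaz, L.J.; Viana, M. *Dynamics Beyond Uniform Hyperbolicity*. Springer, 2005.
4. Blumenthal, R.M.; Corson, H.H. On continuous collections of measures. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. II, 1972.
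5. Quas, A.N. On representations of Markov chains by random smooth maps. *Bull. London Math. Soc.* **1991**, *23*, 487–492.
6. Jost, J.; Kell, M.; Rodrigues, C.S. Representation of Markov chains by random maps: existence and regularity conditions. *Calc. Var. Partial Differential Equations* **2015**, *54*, 2637–2655.
7. Jost, J.; Matveev, R.; Portegies, J.W.; Rodrigues, C.S. On the regular representation of measures. *Comm. Anal. Geom.* **2019**, *27*.
8. Le Lan, C.; Dinh, L. Perfect density models cannot guarantee anomaly detection. *Entropy* **2021**, *23*, 1690.
9. Sudakov, V.N. Geometric problems in the theory of infinite-dimensional probability distributions. *Proc. Steklov Inst. Math.* **1979**, *141*.
10. Nitecki, Z.; Shub, M. Filtrations, decompositions, and explosions. *Amer. J. Math.* **1975**, *97*, 1029–1047.
11. Sikorav, J.-C. Approximation of a volume-preserving homeomorphism by a volume-preserving diffeomorphism. Preprint, 2007.
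12. Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **1965**, *120*, 286–294.
13. Brenier, Y.; Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations* **2003**, *16*, 147–164.
14. Oxtoby, J.C.; Ulam, S.M. Measure-preserving homeomorphisms and metrical transitivity. *Ann. of Math.* **1941**, *42*, 874–920.
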